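# A short proof of the polyhedrality of cross and multi-branch split closures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash, Günlük and Morán (2016) proved that the closure of a rational polyhedron with respect to any family of cross sets is determined by finitely many members of the family, and is therefore a polyhedron. We give a short proof that uses only linear algebra and the Minkowski–Weyl theorem. We encode each cross set by its coefficient vector and observe that the cross sets not dominated by a given one lie on finitely many hyperplanes, none of which contains the given one. Induction on the affine dimension of the family finishes the proof. The same argument gives the later dominance theorem of these authors for $t$-branch split sets with $t$ fixed.

## 1 Introduction

A class of cutting planes for mixed-integer programming usually contains infinitely many inequalities, and one would like to know whether finitely many of them describe the resulting closure. For a rational polyhedron, Schrijver [11] proved this for Gomory–Chvátal cuts, and Cook, Kannan and Schrijver [5] proved it for split cuts. Andersen, Louveaux and Weismantel [2] extended the latter result to maximal lattice-free sets of bounded max-facet-width, and Averkov [3] shortened and strengthened their proof.

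Li and Richard [10] introduced $t$-branch split cuts, which use $t$ split disjunctions at once. Dash, Dey and Günlük [7] studied the case $t=2$ under the name *cross cuts*. Dash, Günlük and Morán showed that cross closures of rational polyhedra are polyhedra [8], and thereby settled a question of Basu, Bonami, Cornuéjols and Margot [4] on the quadrilateral closure. They subsequently treated every fixed $t$ [9]. This note gives one elementary proof that covers the cross and $t$-branch closures.

### 1.1 Earlier results, their proofs, and our contribution

For $(\pi,\pi_0)\in\mathbb{Z}^n\times\mathbb{Z}$, the *split set* $S(\pi,\pi_0)$ is $\{x\in\mathbb{R}^n:\pi_0<\pi^Tx<\pi_0+1\}$. A *cross set* is a union of two split sets. If $\mathcal{C}$ is a family of pairs of split sets, the *cross closure* of $P\subseteq\mathbb{R}^n$ with respect to $\mathcal{C}$ is

$$\mathrm{CC}(P,\mathcal{C})=\bigcap_{\{S_1,S_2\}\in\mathcal{C}}\operatorname{conv}\big(P\setminus(S_1\cup S_2)\big).$$

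Our goal is the main theorem of [8].

**Theorem 1** ([8, Theorem 4])**.** *Let $P\subseteq\mathbb{R}^n$ be a rational polyhedron and let $\mathcal{C}$ be any family of pairs of split sets. Then $\mathrm{CC}(P,\mathcal{C})=\mathrm{CC}(P,\hat{\mathcal{C}})$ for some finite $\hat{\mathcal{C}}\subseteq\mathcal{C}$, and $\mathrm{CC}(P,\mathcal{C})$ is a rational polyhedron.*

It takes no more work to prove a stronger statement. Fix an integer $t\ge1$ and put $N=t(n+1)$. For a vector $z=(\pi^1,\pi^1_0,\dots,\pi^t,\pi^t_0)\in\mathbb{Z}^N$, define

$$M(z)=\bigcup_{i=1}^tS(\pi^i,\pi^i_0)\qquad\text{and}\qquad P_z=\operatorname{conv}\big(P\setminus M(z)\big).$$

The set $M(z)$ is called a *$t$-branch split set*. We say that $y\in\mathbb{Z}^N$ *dominates* $z$ on $P$ if $P_y\subseteq P_z$.

**Theorem 2** ([9])**.** *Let $P\subseteq\mathbb{R}^n$ be a rational polyhedron, let $t\ge1$ be fixed, and let $Z\subseteq\mathbb{Z}^{t(n+1)}$. There is a finite set $Y\subseteq Z$ such that every element of $Z$ is dominated on $P$ by an element of $Y$. Hence $\bigcap_{z\in Z}P_z=\bigcap_{y\in Y}P_y$, and this set is a rational polyhedron.*

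The case $t=1$ is due to Averkov [3]. Building on Andersen, Cornuéjols and Li [1], he records where each split set crosses the edges of $P$ and applies the Gordan–Dickson lemma to these data.

The proof of Theorem 1 in [8] first extends Averkov's result to finite unions of polyhedra. It then reduces to pointed $P$ and, following [5], argues by induction on $\dim(P)$. This step relies on the compatibility of closures with faces, a property recently studied by Cornuéjols and Patil [6]. Once the faces are dealt with, any further useful cross set must cover one of finitely many balls. One of its two split sets is then wide, and so has only finitely many possible intersections with the affine hull of $P$. The other split set is handled by the result on unions. The later paper [9] obtains Theorem 2 using well-quasi-orderings, and also extends it to unions of polyhedral sets of bounded max-facet-width. We do not treat that extension.

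Our proof leaves $P$ fixed and uses induction on the dimension of $Z$. For $y\in Z$, the polyhedron $P_y$ is generated by finitely many rational points and the recession cone of $P$. If $y$ does not dominate $z$, then $M(z)$ must contain one of these points. This forces $z$ to satisfy one of finitely many linear equations, all of which $y$ violates. The proof needs no faces, edges, widths or Gordan–Dickson lemma. It also needs no separate treatment of lower-dimensional or non-pointed polyhedra, and no prior result on split closures.

The individual ingredients are known, and we prove them here in full. The description of $P_y$ and the ray argument behind it come from [3, Lemma 2.2] and [8, Lemma 12]. The fact that $\pi^Tv-\pi_0$ has finitely many possible values when a rational point $v$ lies in $S(\pi,\pi_0)$ is used in [1] and [3, Lemma 2.3], with $v$ a vertex of $P$. The induction is an elementary case of Noetherian induction from algebraic geometry. What appears to be new is to take $v$ among the generators of $P_y$, and to read the possible values as equations in $z$.

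## 2 Preliminaries

We write $\operatorname{aff}(Z)$ for the affine hull of a set $Z$ and $\dim(Z)$ for the dimension of that hull, with $\dim(\emptyset)=-1$. The empty set counts as a rational polyhedron, and the intersection of an empty family is $\mathbb{R}^n$.

We use the Minkowski–Weyl theorem in the following form; see [12, Chapters 7 and 8]. A nonempty rational polyhedron $Q=\{x:Ax\le b\}$, pointed or not, equals $\operatorname{conv}(V)+\operatorname{rec}(Q)$ for some finite set $V\subseteq Q\cap\mathbb{Q}^n$, where $\operatorname{rec}(Q)=\{r:Ar\le0\}$. Conversely, $\operatorname{conv}(V)+R$ is a rational polyhedron whenever $V\subseteq\mathbb{Q}^n$ is finite and $R$ is a rational polyhedral cone.

### 2.1 Removing split sets from a polyhedron

The first lemma gives a sufficient condition for dominance that involves only finitely many points.

**Lemma 1.** *Let $P\subseteq\mathbb{R}^n$ be a rational polyhedron and let $y\in\mathbb{Z}^N$. Then $P_y$ is a rational polyhedron. Moreover, there is a finite set $V\subseteq\mathbb{Q}^n\setminus M(y)$ such that, for all $z\in\mathbb{Z}^N$,*

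$$V\cap M(z)=\emptyset\quad\Longrightarrow\quad P_y\subseteq P_z.\tag{1}$$

*Proof.* Write $P=\{x:Ax\le b\}$ with $A,b$ rational, and let $R=\{r:Ar\le0\}$. The complement of a split set is a union of two rational polyhedra, so $P\setminus M(y)$ is a union of $2^t$ rational polyhedra. Each nonempty one of them, say $Q$, equals $\operatorname{conv}(V_Q)+\operatorname{rec}(Q)$, where $V_Q\subseteq Q\cap\mathbb{Q}^n$ is finite and $\operatorname{rec}(Q)\subseteq R$. Let $V$ be the union of the sets $V_Q$, so that $V\subseteq P\setminus M(y)$. The convex set $\operatorname{conv}(V)+R$ contains every $Q$, and hence

$$P_y\subseteq\operatorname{conv}(V)+R.\tag{2}$$

Now suppose that $V\cap M(z)=\emptyset$, and let $v\in V$ and $r\in R$. Consider any of the $t$ split sets $S(\pi,\pi_0)$ that form $M(z)$. It does not contain $v$, and as $\lambda\to\infty$ the value $\pi^T(v+\lambda r)$ either stays constant or tends to $\pm\infty$. In both cases $v+\lambda r\notin S(\pi,\pi_0)$ for all large $\lambda$. Thus $v$ and $v+\lambda r$ both lie in $P\setminus M(z)$ for some $\lambda\ge1$, and so $v+r\in P_z$. Since $P_z$ is convex,

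$$\operatorname{conv}(V)+R=\operatorname{conv}(V+R)\subseteq P_z.\tag{3}$$

Together, (2) and (3) give (1). Taking $z=y$ in (3) gives $P_y=\operatorname{conv}(V)+R$, which is a rational polyhedron. ∎

### 2.2 Split sets containing a rational point

Next we fix a point and let the split sets vary.

**Lemma 2.** *For each $v\in\mathbb{Q}^n$ there is a finite collection $\mathcal{H}_v$ of hyperplanes in $\mathbb{R}^N$ such that, for all $z\in\mathbb{Z}^N$, we have $v\in M(z)$ if and only if $z$ lies on a member of $\mathcal{H}_v$.*

*Proof.* Choose a positive integer $q$ with $qv\in\mathbb{Z}^n$. For integral $z$, each number $v^T\pi^i-\pi^i_0$ is an integer multiple of $1/q$. Therefore $v\in M(z)$ if and only if

$$v^T\pi^i-\pi^i_0=j/q\qquad\text{for some } i\in\{1,\dots,t\}\text{ and } j\in\{1,\dots,q-1\}.$$

Each of these $t(q-1)$ equations is linear in $z$. It defines a hyperplane because the coefficient of $\pi^i_0$ is nonzero. ∎

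## 3 Cross and Multi-branch Split Closures of a Polyhedron

We now prove the two theorems stated in the introduction.

*Proof of Theorem 2.* We construct $Y$ by induction on $\dim(Z)$. If $Z$ is empty, take $Y=\emptyset$. Otherwise choose any $y\in Z$, let $V$ be the set given by Lemma 1, and let $\mathcal{H}=\bigcup_{v\in V}\mathcal{H}_v$. The collection $\mathcal{H}$ is finite. By Lemma 2, a vector $z\in\mathbb{Z}^N$ lies on no member of $\mathcal{H}$ exactly when $V\cap M(z)=\emptyset$. In particular, $y$ lies on no member of $\mathcal{H}$.

Let $H\in\mathcal{H}$. The affine hull of $Z\cap H$ is contained in $\operatorname{aff}(Z)\cap H$, so it misses the point $y$ of $\operatorname{aff}(Z)$. Hence $\dim(Z\cap H)<\dim(Z)$. By induction there is a finite set $Y_H\subseteq Z\cap H$ such that every element of $Z\cap H$ is dominated by an element of $Y_H$. Put

$$Y=\{y\}\cup\bigcup_{H\in\mathcal{H}}Y_H,$$

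a finite subset of $Z$. If $z\in Z$ lies on some $H\in\mathcal{H}$, then an element of $Y_H$ dominates it. If not, then $V\cap M(z)=\emptyset$, and $y$ dominates it by (1). This completes the induction.

Dominance and the inclusion $Y\subseteq Z$ give $\bigcap_{z\in Z}P_z=\bigcap_{z\in Y}P_z$. By Lemma 1, the right-hand side is a finite intersection of rational polyhedra. ∎

*Proof of Theorem 1.* Take $t=2$. For each pair in $\mathcal{C}$, choose one vector $(\pi^1,\pi^1_0,\pi^2,\pi^2_0)$ that represents it, and let $Z$ be the set of chosen vectors. Then $\mathrm{CC}(P,\mathcal{C})=\bigcap_{z\in Z}P_z$. Apply Theorem 2, and let $\hat{\mathcal{C}}$ consist of the pairs represented in $Y$. ∎

## 4 Unions of Polyhedra and Mixed-integer Sets

### 4.1 Finite unions of polyhedra

The result on unions [8, Theorem 6], which is an intermediate step in that paper, is the case $t=1$ of the following by-product of our proof.

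**Corollary 3.** *Let $P=P^1\cup\dots\cup P^m$ be a union of rational polyhedra in $\mathbb{R}^n$, let $t\ge1$ be fixed, and let $Z\subseteq\mathbb{Z}^{t(n+1)}$. There is a finite set $Y\subseteq Z$ such that every element of $Z$ is dominated on $P$ by an element of $Y$.*

*Proof.* Given $y$, apply Lemma 1 to each $P^k$, and let $V\subseteq\mathbb{Q}^n\setminus M(y)$ be the union of the resulting finite sets. If $V\cap M(z)=\emptyset$, then $P^k\setminus M(y)\subseteq(P^k)_z\subseteq P_z$ for every $k$, and so $P_y\subseteq P_z$. Thus (1) holds for $P$. The induction in Section 3 uses nothing else about $P$. ∎

For unions, the closure itself need not be a polyhedron; see the example in [8, Section 1.1].

### 4.2 Mixed-integer sets

When some variables are continuous, one uses only those split sets $S(\pi,\pi_0)$ for which $\pi$ is zero on the continuous variables. This merely restricts the families $\mathcal{C}$ and $Z$, which were arbitrary. Theorems 1 and 2 and Corollary 3 therefore apply unchanged.

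## 5 The Quadrilateral Closure of the Two-row Continuous Group Relaxation

For completeness, we repeat the deduction by which [8] answers the question of [4]. Let $f\in\mathbb{Q}^2\setminus\mathbb{Z}^2$ and $r_1,\dots,r_m\in\mathbb{Q}^2\setminus\{0\}$, and define

$$T^{LP}=\Big\{(x,s)\in\mathbb{R}^2\times\mathbb{R}^m_+:\ x=f+\sum_{j=1}^m r_js_j\Big\}.$$

The *two-row continuous group relaxation* $T$ consists of the points of $T^{LP}$ with $x\in\mathbb{Z}^2$. Let $B\subseteq\mathbb{R}^2$ be a quadrilateral that is maximal among convex sets with no interior integer point, and suppose that $f$ is in its interior. The associated *quadrilateral cut* is $\sum_j s_j/\lambda_j\ge1$, where $\lambda_j>0$ is such that $f+\lambda_jr_j$ is on the boundary of $B$. The *quadrilateral closure* of $T$ is the set of points of $T^{LP}$ that satisfy all of these cuts.

**Corollary 4** ([8, Theorem 5])**.** *For rational data as above, the quadrilateral closure of $T$ is a rational polyhedron.*

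*Proof.* Let $\mathcal{C}^U$ be the family of pairs of split sets in the variables $x$ whose normal vectors $\pi^1,\pi^2\in\mathbb{Z}^2$ satisfy $\det[\pi^1,\pi^2]=\pm1$. By Dash, Dey and Günlük [7, Theorem 3.1], the quadrilateral closure of $T$ equals $\mathrm{CC}(T^{LP},\mathcal{C}^U)$. Now apply Theorem 1. ∎
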